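# Coordinate Transformations of Polynomial Distortion for Navigation in 3-D Workspaces of Bounded Genus

Claude

*Autonomous unpublished manuscript*

**Technical Report**

## Abstract

This report studies the cost of mapping a 3-D workspace onto a model in which the Koditschek–Rimon potential has no spurious minima. Consider a polyhedral workspace with vertices in an $N\times N\times N$ grid, whose boundary has total genus $g$. We construct a bi-Lipschitz, piecewise smooth map from it onto a spherical room containing spherical obstacles that overlap at most in pairs. The distortion of the map, the number of spheres and a tuning parameter valid for every target are all at most $N^{C^{g+1}}$, where $C$ is an absolute constant. The cost is therefore polynomial for each fixed genus, whatever the number and shape of the obstacles. Handles for which a cutting disc is supplied do not count toward $g$. We also prove two lower bounds in genus three. Exponential distortion can be unavoidable if the model is fixed in advance. It can also be unavoidable, for every model that is free of traps for all targets, if the map must extend across the obstacles.

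## 1 Introduction

A navigation function turns motion planning into feedback control: descending it brings a robot to its target from almost every initial position, without collision. The program of Koditschek and Rimon [2, 3, 4] builds such functions from two ingredients:

1. **A model workspace**, on which an explicit potential has no local minimum other than the target.
2. **A coordinate transformation**, which carries the physical workspace onto the model.

In three dimensions the second ingredient is the bottleneck. Lang and Rimon [1] introduce model workspaces made of spheres and cylinders with pairwise intersections. They suggest, through an example of two rooms joined by three openings, that almost any physical workspace has such a counterpart. They also describe the transformations as expensive and hard to extend to general 3-D environments.

There is good reason for pessimism. An unknotted polygon can have only exponentially large spanning discs [13], so simple topology does not imply simple geometry. A transformation of exponential distortion can turn bounded speeds in the model into exponentially large speeds of the robot. This report asks whether that cost is unavoidable.

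**Related literature.** Explicit transformations are known for star worlds and forests of stars [3, 4], and conformal ones are known in the plane [6]. Loizou [5] extends navigation transformations to 3-D obstacles of higher genus. Curvature conditions under which no transformation is needed appear in [7, 8]. We know of no polynomial distortion bound for obstacles of arbitrary shape in 3-D, even when they are topological balls.

Two classical ideas underlie our construction. The first is Fox's theorem [9] that a compact connected region of the 3-sphere can be re-embedded with handlebodies as its complement. Section 5 is a quantitative version of its proof by compression. The second is Mazur's infinite repetition argument [10], in the form developed for quasiconformal and Lipschitz maps by Gehring [11] and by Gauld and Väisälä [12]. The map in Section 4 follows Gehring's construction. What we add there is a polynomial bound in terms of the polyhedron alone. The examples in Section 7 use iterated braids, as in [13].

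**Scope and contributions.** The report establishes:

- a transformation of polynomial distortion onto a model of polynomial size, for every polyhedral grid workspace of bounded genus;
- the same bound for any genus and any knotting, when the obstacles are supplied with polyhedral discs that cut them into balls;
- an exponential lower bound for transformations that extend across the obstacles, valid for every model that is free of traps for all targets;
- an exponential lower bound for transformations onto any one fixed model.

Here "polynomial" refers to the side length of the grid. Our transformations are bi-Lipschitz and piecewise smooth, but not $C^1$. We do not obtain a polynomial bound for unbounded genus when no cutting discs are supplied.

Section 2 defines the models and states the results. Section 3 collects tools for polyhedra of polynomial size. Section 4 straightens a single ball, Section 5 treats positive genus, and Section 6 assembles the transformation. Section 7 proves the lower bounds, and Section 8 concludes.

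## 2 3-D Workspaces and Their Models

### 2.1 Workspaces and Transformations

A *workspace of size* $N\ge2$ is a compact connected polyhedral 3-manifold $\mathcal F\subset\mathbb R^3$ that has a triangulation with vertices in $\{0,\dots,N\}^3$. Its *obstacles* are the closures of the components of $S^3\setminus\mathcal F$, where $S^3=\mathbb R^3\cup\{\infty\}$. Thus the exterior counts as an obstacle. Since $\mathcal F$ is connected, each obstacle has connected boundary.

A *cut* is a polyhedral disc properly embedded in an obstacle. A workspace may be supplied with a family of disjoint cuts with vertices in the same grid. Its *residual genus* $g$ is the total genus of the boundaries of the pieces obtained by slicing the obstacles along these cuts. With no cuts, $g$ is the total genus of $\partial\mathcal F$. A truss with one cut across each member has $g=0$, however it is knotted.

A *coordinate transformation* is a homeomorphism $h:\mathcal F\to\mathcal M\subset\mathbb R^3$ that is bi-Lipschitz for the path metrics. Its *distortion* is $\operatorname{Lip}(h)\operatorname{Lip}(h^{-1})$. It is *ambient* if it extends to a homeomorphism of $S^3$. No metric condition is placed on the extension.

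### 2.2 Navigation in the Model

A *$\delta$-model workspace* $\mathcal M$ is the closed unit ball with $m$ open balls removed, such that no point of $\mathcal M$ is within distance $\delta$ of three of the $m+1$ bounding spheres. For a target $p\in\operatorname{int}\mathcal M$, put

$$
\gamma=|x-p|^2,\quad \beta_0=1-|x|^2,\quad \beta_i=|x-c_i|^2-r_i^2,\quad \beta=\prod_{i=0}^m\beta_i,\quad \hat\varphi=\frac{\gamma^k}{\beta}.
$$

The following claim uses the test direction of [1], with an explicit constant.

**Claim 2.1.** *If $k>(m+1)(1+8/\delta^2)$, then for every target the Hessian of $\hat\varphi$ has a negative eigenvalue at each interior critical point other than $p$.*

*Proof.* Let $w=x-p$ and $n_i=\nabla\beta_i/\beta_i$. Let $s=\sum s_i/\beta_i$, where $s_0=-1$ and $s_i=1$ for $i\geq1$. At a critical point, $\sum n_i=2kw/\gamma$. Divide the inequalities

$$0<\beta_i(p)=\beta_i(x)-\nabla\beta_i\cdot w+s_i\gamma$$

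by $\beta_i(x)$ and sum them. This gives $\gamma s>2k-(m+1)$. Moreover,

$$D^2\log\hat\varphi=\Big(\frac{2k}{\gamma}-2s\Big)I-\frac{4k}{\gamma^2}ww^T+\sum n_in_i^T.$$

Take a unit vector orthogonal to the $n_i$ of the two nearest spheres. All other $n_i$ have norm at most $2/\delta$, and $\gamma\le4$. The quadratic form on this vector is at most $-(k-m-1)/2+4(m+1)/\delta^2<0$. ∎

The potential $\psi=\gamma/(\gamma+\beta^{1/k})$ of [1] is an increasing function of $\hat\varphi$ and is analytic in the interior. By Łojasiewicz's theorem and the center-stable manifold theorem, almost every solution of $\dot y=-\nabla\psi(y)$ converges to $p$.

Given a transformation $h$, the physical robot follows $x(t)=h^{-1}(y(t))$. This motion depends only on the current position, avoids the obstacles, and converges to $h^{-1}(p)$ from almost every start. Its speed is at most $\operatorname{Lip}(h^{-1})|\dot y|$.

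### 2.3 Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ have size $N$ and residual genus $g$, and put $\Lambda=N^{C^{g+1}}$. There is a coordinate transformation of distortion at most $\Lambda$ from $\mathcal F$ onto a $\Lambda^{-1}$-model workspace with at most $\Lambda$ balls. In this model, the conclusion of Claim 2.1 holds for every $k\ge\Lambda$.*

*The transformation is piecewise smooth, with pieces accumulating at only finitely many points. If $g=0$, it is ambient. If all components of $\partial\mathcal F$ are spheres, the model can be taken to be a sphere world with disjoint obstacles.*

For the lower bound we allow models of any shape. A compact set $\mathcal M$ is *trap-free* if it carries a continuous function $\beta$, positive in the interior and zero on the boundary, with the following property. For every interior target $p$, there are arbitrarily large $k$ such that $\gamma^k/\beta$ has no interior local minimum other than $p$. The models of Theorem 1 are trap-free.

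**Theorem 2.** *There are $c>0$ and workspaces $\mathcal F_N,\mathcal G_N$ of size $O(N)$, each isotopic to a room crossed by three straight pillars, such that:*

*(a) For all large $N$, every ambient coordinate transformation from $\mathcal F_N$ onto a trap-free set has distortion at least $e^{cN}$.*

*(b) For every fixed $\mathcal M$ and all sufficiently large $N$, every coordinate transformation from $\mathcal G_N$ onto $\mathcal M$ has distortion at least $e^{cN}$.*

Theorem 1 applies to both families and gives polynomial distortion. It does so by adapting the model to the geometry, and by cutting and reconnecting the free space. Theorem 2 shows that neither freedom can be given up.

## 3 Polyhedra of Polynomial Height

We use standard piecewise linear (PL) terminology [14]. The *height* of a reduced fraction $a/b$ is $\max(|a|,|b|)$. A polyhedron in a Euclidean space of bounded dimension is *small* if it has a triangulation whose vertex coordinates have height $N^{O(1)}$. A PL map is small if its graph is small. For families, the bound is required to be uniform. We write $X\cong Y$ if there is a small homeomorphism between $X$ and $Y$.

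We use the following facts throughout.

- There are only $N^{O(1)}$ points of height $N^{O(1)}$, so a small polyhedron has polynomially many simplices. By Cramer's rule, its nonzero angles and the distances between its disjoint simplices are at least $N^{-O(1)}$. Likewise, small homeomorphisms have distortion $N^{O(1)}$.
- Smallness is preserved by products, unions, intersections, closed differences, cones, common and barycentric subdivisions, compositions and inverses. Indeed, each new vertex solves a linear system of bounded size, and a hyperplane arrangement can be triangulated without further vertices.
- A complex of dimension at most three with $N^{O(1)}$ vertices has a small realization on the moment curve in $\mathbb R^7$. We may therefore glue small polyhedra along small homeomorphisms.
- A point avoiding polynomially many proper affine subspaces can be chosen with polynomial height.

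Each operation multiplies the exponent by at most a constant. We may perform many operations side by side, but must bound the depth to which they are nested. Fixed PL homeomorphisms, independent of $N$, are taken with rational vertices.

A ball is *standard* if it is $\cong$ a simplex. Any small homeomorphism between the boundaries of standard balls extends to their interiors by coning.

**Claim 3.1.** *Small arcs, discs and convex polytopes are standard. So are cones over small discs or 2-spheres, and products of small discs with an interval.*

*Two small polyhedra with isomorphic regular decompositions into standard cells are related by a small cell-preserving homeomorphism. Any such homeomorphism already given on a subcomplex can be extended.*

*Proof.* An arc with $j$ edges maps simplicially onto $[0,j]$, and circles are treated in the same way. The graph of a barycentrically subdivided disc is 3-connected. Chrobak and Kant [15] prove that a 3-connected plane graph with $n$ vertices has a straight-line convex drawing on an integer grid of side $O(n)$. Thus the disc is $\cong$ a convex polygon, which is a cone over its boundary.

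A 2-sphere is a union of two discs, so the remaining cells are standard too. For the last assertion, extend by coning over the cells of dimensions one, two and three in turn. ∎

In particular, a small disc with one or two disjoint small discs in its interior is $\cong$ a fixed configuration. To see this, cut the region between them into discs along edge paths.

From now until the end of Section 6, we represent the 3-sphere by $S=\partial[-1,1]^4$, and scale the workspace into one facet.

**Claim 3.2.** *Let $X$ be a small compact 3-manifold.*

*(a) A small derived neighborhood of $\partial X$, in a triangulation where $\partial X$ is full, is $\cong\partial X\times[0,1]$. A small proper disc has a small product neighborhood. Adding a collar to $X$, or removing from its collar a box $\Delta\times[0,\frac12]$ over a small disc $\Delta$, gives a manifold $\cong X$.*

*(b) Let $\Delta_i\subset\partial X$ be disjoint small discs, and let $\Delta_i'\subset\operatorname{int}\Delta_i$ be small discs. A small self-homeomorphism of $X$ takes every $\Delta_i'$ onto $\Delta_i$.*

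*(c) If $K$ is a small convex 3-polytope inside a facet of $S$, then $S\setminus\operatorname{int}K$ is standard. Any small polyhedron properly contained in $S$ can be moved inside a facet by a small homeomorphism of $S$.*

*Proof.* (a) Let $D$ be the boundary or the proper disc, made full by subdivision. On each side of $D$, its derived neighborhood is the union of the cells dual to the simplices of $D$. These cells, and their intersections with $D$, with $\partial X$ and with the frontier, are balls. They have the same incidences as the dual decomposition of $D$ times an interval. The 3-cells are cones over discs, so Claim 3.1 applies.

An added collar is absorbed by rescaling an internal collar. To remove a box, choose a slightly larger disc $\Delta^+$, identify $(\Delta^+,\Delta)$ with concentric squares, and use a fixed homeomorphism in $\Delta^+\times[0,1]$.

(b) Choose disjoint larger discs $\Delta_i^+$. Claim 3.1 gives a homeomorphism of $\Delta_i^+$ that fixes its boundary and takes $\Delta_i'$ to $\Delta_i$. Extend it by the identity on the other faces of $\Delta_i^+\times[0,1]$, and then by coning.

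(c) Take a common refinement of the fans of $K$ and of the facet, from a point inside $K$. It divides the region between their boundaries into convex cells with the incidences of a product. This region is therefore a collar on the union of the other facets, which is a fixed ball. For the last assertion, take a cube $K$ missing the polyhedron. Map $S\setminus\operatorname{int}K$ onto a cube inside a facet, and extend over $K$. ∎

## 4 Straightening a Single Obstacle

We do not know whether every small ball in $S$ is standard. The next claim avoids this question by allowing infinitely many affine pieces, arranged self-similarly around one point.

**Claim 4.1.** *Let $P\subset S$ be a small 3-ball. There is a homeomorphism $\Psi$ from a cube onto $P$ such that $\Psi$ and $\Psi^{-1}$ are $N^{O(1)}$-Lipschitz in the path metrics. It is locally PL away from one interior point $z$ of polynomial height. Outside any cube centered at $z$ with side of polynomial height, it is small.*

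*Proof.* Rescale a facet to $[-100,100]^3$. Let $W=[2,3]\times[-\frac12,\frac12]^2$. Let $B_1,B_2\subset W$ be the cubes of half-side $\frac18$ centered at $(\frac52,\pm\frac14,0)$. For a set $A$, write $A^j=2^{-j}A$. The cubes $W^j$ are disjoint.

*Step 1: normalization.* Take a small collar $\partial P\times[0,1]\subset P$. In its interior choose a small prism, a triangle times an interval, on which the collar map is affine. We may take its image $K$ inside a facet. By Claim 3.1, the collar together with this prism is $\cong$ a fixed configuration. Hence there is a small homeomorphism

$$e:W\setminus\operatorname{int}(B_1\cup B_2)\longrightarrow\text{collar}\setminus\operatorname{int}K,$$

with $e(\partial W)=\partial K$ and $e(\partial B_1)=\partial P$.

By Claim 3.2(c), $e^{-1}|_{\partial K}$ extends to a small homeomorphism $J:S\setminus\operatorname{int}K\to W$. Let $D_1=J(S\setminus\operatorname{int}P)$, and let $D_2$ be the image of the part of $P$ beyond the collar. Then

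$$G_0=Je:W\setminus\operatorname{int}(B_1\cup B_2)\longrightarrow W\setminus\operatorname{int}(D_1\cup D_2)$$

is small and fixes $\partial W$.

The map $J/2$ takes $P\setminus\operatorname{int}K$ onto $W^1\setminus\operatorname{int}D_1^1$. Both $K$ and $S\setminus\operatorname{int}W^1$ are standard, so

$$P\cong S\setminus\operatorname{int}D_1^1. \tag{1}$$

*Step 2: repetition.* Define $G(x)=2^{-j}G_0(2^jx)$ on $W^j\setminus\operatorname{int}(B_1^j\cup B_2^j)$ for $j\ge1$. Let $G$ be the identity outside these cubes $W^j$.

Choose a fixed PL homeomorphism $R$ of $S$ that is homogeneous near the origin and satisfies

$$R(x)=x/2\ \text{ on }B_1^j,\qquad R(x)=x\ \text{ on }B_2^j\qquad(j\ge0).$$

To obtain it, triangulate $\partial[-10,10]^3$ so that the radial projections of $B_1$ and $B_2$ lie in disjoint subcomplexes. Slide the vertices of the first subcomplex halfway to the origin, and cone. Then interpolate to the identity across a surrounding shell.

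Put $\Phi=GRG^{-1}$. It is a homeomorphism from the complement of the interiors of $B_1$ and all $D_i^j$ with $j\geq1$, onto the complement of the interiors of these $D_i^j$. On $\partial D_1^j$ it equals $x/2$, and on $\partial D_2^j$ it is the identity. Extend it over $D_1^j$ and $D_2^j$ by these same formulas. The result is a homeomorphism

$$\Phi:S\setminus\operatorname{int}B_1\longrightarrow S\setminus\operatorname{int}D_1^1. \tag{2}$$

Every affine piece of $\Phi$ is a similarity of ratio $1$ or $\frac12$, or has a derivative that is a product of three matrices of polynomial height. The scale factors $2^{\pm j}$ cancel within $G$. Thus $\Phi$ and $\Phi^{-1}$ are $N^{O(1)}$-Lipschitz.

Outside a neighborhood of the origin of radius $N^{-O(1)}$, only scales with $2^j\le N^{O(1)}$ occur, so $\Phi$ is small there. The domain in (2) is standard. Combining (1) and (2) proves the claim. ∎

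## 5 Obstacles of Positive Genus

Call a small compact 3-manifold *cuttable* if a small family of disjoint proper discs cuts it into balls. The manifold may be disconnected. This section re-embeds the workspace so that all its obstacles are cuttable.

**Claim 5.1.** *Identifying pairs of disjoint small boundary discs of a cuttable manifold, by small homeomorphisms, gives a cuttable manifold.*

*Proof.* In each boundary disc, choose a small triangle missing the existing cuts. Expand these triangles onto the discs by Claim 3.2(b). The images of the cuts now miss the discs. After gluing, use those images together with the identified discs. ∎

**Claim 5.2.** *Let $F\subset S$ be a small 3-manifold with a boundary component of positive genus. There is a small proper disc, in $F$ or in its closed complement, whose boundary is essential in $\partial F$.*

*Proof.* Move $\partial F$ inside a facet. Choose a linear function of polynomial height that separates its vertices. Each vertex level meets $\partial F$ in disjoint circles and a bouquet of circles at the vertex.

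One of these circles is essential. Otherwise every level set has trivial image in the fundamental group. The identity of that group then factors through the fundamental group of the Reeb graph. This is impossible, because a closed surface group of positive genus does not embed in a free group.

In such a level plane, take an innermost essential circle. Let $\Omega$ be the component of the plane minus $\partial F$ immediately inside it. It lies on one side $X$ of $\partial F$. Exactly one boundary walk of $\Omega$ is essential, since all other circles occurring in its boundary are null-homotopic.

Remove from $X$ a sufficiently small cube about the vertex. The resulting manifold $X'$ is $\cong X$, by Claim 3.1 applied in a larger cube. The closure of $\Omega$ now gives a properly embedded planar surface in $X'$ with exactly one essential boundary circle.

The other boundary circles bound discs in $\partial X'$. We may take these discs to be nested or disjoint, and they miss the essential circle. Add an external collar and extend the planar surface vertically through it. Cap each inessential annulus with a parallel copy of its disc, placing larger discs farther out. The caps are disjoint, and their levels are integer multiples of one inverse polynomial. Absorbing the collar gives the required disc. ∎

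**Claim 5.3.** *A workspace of size $N$ and residual genus $g$ has a PL embedding in $S$ with cuttable obstacles. The embedding and the new cuts have height at most $N^{C^{g+1}}$, for an absolute constant $C$. If $g=0$, the original embedding suffices.*

*Proof.* First consider a small connected 3-manifold $F\subset S$ with no supplied cuts. We induct on $\nu=\sum(2g_i-1)$, summed over the boundary components of positive genus $g_i$. Compression along an essential curve decreases $\nu$. If $\nu=0$, all obstacles are balls by Alexander's theorem. Otherwise take a disc $D$ from Claim 5.2.

*Case 1: $D$ lies in an obstacle.* Add a product neighborhood of $D$ to $F$, and re-embed the enlarged manifold by induction. Restrict this embedding to $F$. Its complement is a cuttable manifold with a ball attached along two discs. Claim 5.1 applies.

*Case 2: $D\subset F$ does not separate $F$.* Write $F=F'\cup(D\times[0,1])$, and let $D_0,D_1\subset\partial F'$ be the feet of the handle. The handle lies in one obstacle of $F'$, whose boundary is connected. Hence both feet lie on one boundary component.

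Re-embed $F'$ by induction. Join the feet by an edge path and take a regular neighborhood. This gives a small boundary disc $\Delta$ containing both feet. In the collar of the adjacent obstacle, take a box over $\Delta$. Identify $(\Delta,D_0,D_1)$ with a fixed configuration, and dig a fixed unknotted tunnel through the box from $D_0$ to $D_1$.

Map $D\times[0,1]$ onto the tunnel. The prescribed maps on its ends have compatible orientations, since both unions with $F'$ are orientable. They extend over the side annulus, and then over the interior, by Claim 3.1.

The box minus the tunnel is a cuttable solid torus. It is attached along a disc to the old obstacle minus the box. Claims 3.2(a) and 5.1 show that the new obstacle is cuttable.

*Case 3: $D\subset F$ separates $F$.* Write $F=F_1\cup_DF_2$. Re-embed the two parts by induction in separate copies of $S$, with their obstacles inside a facet. By Claim 3.2(b), shrink each copy of $D$ to a triangle over which a box $K_i$ in the obstacle's collar is a convex prism.

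The two balls $S\setminus\operatorname{int}K_i$ are standard. Glue them by a small boundary homeomorphism extending the identification of the copies of $D$. The result is $\cong S$ and contains $F$. Two obstacles have each lost a box and have been joined along a disc. They are again cuttable.

Each case uses a bounded depth of operations before and after its recursive calls. The recursion has depth at most $2g$, which gives the stated exponent.

If cuts are supplied, first add disjoint product neighborhoods of all of them to $\mathcal F$. The enlarged manifold has total boundary genus $g$. Re-embed it, and apply the argument of Case 1 to all these neighborhoods at once. If $g=0$, the supplied cuts already divide the obstacles into balls. ∎

## 6 Transformation to the Model Workspace

We next shrink cuttable obstacles to a neighborhood of a graph, and then replace that neighborhood by round balls.

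**Claim 6.1.** *Suppose that a small workspace $F\subset S$ has cuttable obstacles. There is a small graph $\Gamma$ inside a facet with the following property. For every integer $1/\varepsilon$ above a polynomial threshold, there is an ambient transformation of distortion $(N/\varepsilon)^{O(1)}$ from $F$ onto*

$$S\setminus\operatorname{int}T,\qquad T=\Gamma+[-\varepsilon,\varepsilon]^3.$$

*Proof.* Move the union $O$ of the obstacles inside a facet. Replace each cut by the two ends of a product neighborhood. Each piece $P$ is now an embedded ball, and each cut lies between two different pieces.

Build a complex $O^\circ$ from a triangulation of $\partial O$. Replace each cut $D$ by a cone on $\partial D$ with vertex $c_D$. Replace each piece $P$ by a cone on its resulting boundary with vertex $c_P$. Let $\Gamma^\circ$ be the full subcomplex on the new vertices. It is a graph with edges $c_Pc_D$.

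Claims 3.1 and 4.1 give a homeomorphism $\Psi:O^\circ\to O$ that fixes $\partial O$. It is $N^{O(1)}$-bi-Lipschitz and has at most one singular point in each piece. Choose the cone point in each parametrizing cube so that the edges of $\Gamma^\circ$ miss the singular point. This excludes only polynomially many lines. Thus $\Psi$ is small near $\Gamma^\circ$, and $\Gamma=\Psi(\Gamma^\circ)$ is small.

Let $\lambda:O^\circ\to[0,1]$ be simplicial, equal to $0$ on $\Gamma^\circ$ and to $1$ on $\partial O$. The set $\{\lambda\ge\varepsilon\}$ is a derived neighborhood of $\partial O$, hence a collar by Claim 3.2(a). Stretch $F$ over this collar and apply $\Psi$. This maps $F$ onto the complement of $\{\lambda\Psi^{-1}<\varepsilon\}$ with the required distortion. The map is ambient, since the collar continues to level $\varepsilon/2$.

Truncate $\lambda\Psi^{-1}$ at an inverse polynomial below its values at the singular points, and extend it by that constant. The result is a small function on $S$ with zero set $\Gamma$. The suitably truncated $\ell^\infty$-distance from $\Gamma$ is another such function.

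Choose a small triangulation on which both functions are linear and in which $\Gamma$ is full. If $\varepsilon$ is below all their positive vertex values, their $\varepsilon$-sublevel sets are derived neighborhoods of $\Gamma$ in this triangulation [14, Chapter 3]. The canonical isomorphism between the two derived subdivisions takes the first onto $T$. ∎

*Proof of Theorem 1.* Apply Claims 5.3 and 6.1. In this proof, polynomial bounds refer to the height supplied by Claim 5.3.

Choose an inverse polynomial $a$ such that the balls $B(v,10a)$ about the vertices of $\Gamma$ are disjoint, lie inside the facet, and meet only incident edges. Choose an inverse polynomial $\varepsilon<a/1000$ such that distinct edges are at least $100\varepsilon$ apart outside the balls $B(v,a/2)$.

*Vertices.* Inside $B(v,2a)$, the set $T$ is a union of convex sets containing $B(v,\varepsilon)$. Its radial function $\rho\geq\varepsilon$, truncated at $2a$, therefore has polynomial Lipschitz constant. On each ray, use the piecewise linear map that fixes $0$ and $2a$ and sends $\min(\rho,a)$ to $a$. These maps take $T$ to $T\cup\bigcup_v\overline B(v,a)$ with polynomial distortion.

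*Edges.* Along each edge place balls of radius $\varepsilon$, with the first and last centers on the two vertex spheres. Space the centers evenly, at a distance between $1.4\varepsilon$ and $1.5\varepsilon$.

Near the edge use coordinates $(s,y)$. Here $y\in\mathbb R^2$ is the perpendicular offset, and $s\in[0,1]$ is the axial coordinate normalized to equal $0$ and $1$ on the vertex spheres. In these coordinates $T$ is the product of $[0,1]$ with a convex polygon. The polygon contains the disc of radius $\varepsilon$ and lies in the disc of radius $2\varepsilon$.

The chain of balls has a radius between $0.6\varepsilon$ and $\varepsilon$, with slope less than $2$ along the axis. The surfaces of constant $s$ have slope $O(\varepsilon/a)$. Hence the chain is given by $|y|\le b(s)$ for a function $b$ of polynomial Lipschitz constant. A radial piecewise linear map in $y$, fixing $|y|=4\varepsilon$, takes the polygon onto this disc. It has polynomial distortion and extends into the vertex balls by coning.

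We now have polynomially many round balls. Among any three, two are at least $0.4\varepsilon$ apart. Identify $S$ with $\mathbb R^3\cup\{\infty\}$ by a fixed map that is the identity on the facet and is bi-Lipschitz for the chordal metric. Finally, apply $x\mapsto a(x-v)/|x-v|^2$ for one vertex $v$.

This inversion turns the sphere about $v$ into the wall of the unit room. It takes the other balls to balls and changes chordal distances by polynomial factors. The image is therefore a $\delta$-model workspace with $m$ and $1/\delta$ polynomial. Claim 2.1 gives a polynomial threshold for $k$. Enlarging $C$ gives all the stated bounds.

Every map after Claim 5.3 is ambient and piecewise smooth, apart from the accumulation points of Claim 4.1. If the original obstacles are balls, use no cuts. Then $\Gamma$ consists of isolated points and the model obstacles are disjoint. ∎

## 7 Exponential Lower Bounds

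### 7.1 Braided Workspaces

Let $b=\sigma_1^2\sigma_2^{-2}$, in the usual braid generators. The workspace $\mathcal F_N$ consists of two fixed rooms joined by four ducts. Three ducts follow $b^N$, and the fourth is straight. The workspace $\mathcal G_N$ is a tall room crossed from floor to ceiling by three cables following $b^N$.

Build both from unit cubes by repeating a fixed block. They have size and path diameter $O(N)$. Sliding the ends of the ducts or cables undoes the braid, so both are isotopic to a room with three straight pillars.

Let $X_N$ be either the obstacle of $\mathcal F_N$ or the workspace $\mathcal G_N$ itself. In both cases $X_N$ is a product $\Pi\times[0,1]$, where $\Pi$ is a sphere with four holes. The two ends have geometry independent of $N$, and the product structure identifies them by $b^N$. Put

$$\mathcal K=\ker\big(\pi_1\partial X_N\to\pi_1X_N\big).$$

**Claim 7.1.** *If $\mathcal K$ is normally generated by loops of length at most $\ell$ in $\partial X_N$, then $\ell\ge c_0(1+\sqrt2)^N$, for an absolute constant $c_0>0$.*

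*Proof.* Let $\widetilde\Pi$ be the double cover that is nontrivial around each hole. It is the torus $\mathbb R^2/\mathbb Z^2$ with discs removed about its four points of order at most two. Collapse the boundary circles to these points and compose with multiplication by two. This gives a map $u$ to the torus that vanishes on $\partial\widetilde\Pi$. Under this description [17, §2.2], $b$ acts, up to sign, by

$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\2&1\end{pmatrix}=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

Define two torus-valued maps on the corresponding double cover of $\partial X_N$. Each equals $u$ on one end, in that end's fixed coordinates, and vanishes elsewhere. Their Lipschitz constants are independent of $N$.

A loop in $\mathcal K$ lifts to a closed loop. Its images have homology classes $v_0,v_1\in\mathbb Z^2$, each bounded by a constant times its length. The map $u$ extends over $\widetilde\Pi\times[0,1]$, where the lifted loop contracts. With the ends suitably numbered, this gives $v_0\pm A^Nv_1=0$.

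The linear forms $x+(\sqrt2-1)y$ and $x-(\sqrt2+1)y$ have product $x^2-2xy-y^2$, which is a nonzero integer at every nonzero integer vector. The matrix $A$ multiplies the first form by $(1+\sqrt2)^2$. Hence $v_1\ne0$ implies $|v_0||v_1|\ge c_1(1+\sqrt2)^{2N}$.

If $\ell$ is below the claimed bound, every normal generator therefore has $v_0=v_1=0$. These classes are additive on $\mathcal K$, and conjugation changes at most their sign. They then vanish on all of $\mathcal K$. But take an arc joining two different holes of $\Pi$. The boundary of its product with $[0,1]$ belongs to $\mathcal K$ and has $v_0\neq0$ modulo two. This is a contradiction. ∎

### 7.2 Geometry of Trap-Free Sets

Let $\mathcal M$ be trap-free and equal to the closure of its interior. Write $d(x)=\operatorname{dist}(x,\mathcal M)$. We show that paths through its obstacles can be pushed toward the free space, locally and at every scale.

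**Claim 7.2.** *Let $p\in\mathcal M$ and $r,t>0$. Consider a path in $\{d\ge2t\}\cap B(p,r)$ with endpoints in $\{d=2t\}$. It is homotopic, with fixed endpoints and within $\{d\ge t\}\cap B(p,r+2t)$, to a path in $\{t\le d\le2t\}$.*

*Proof.* We first show that $\mathcal M\cap B(p,s)$ is connected for every $s>0$. Suppose $p$ is interior and $\operatorname{int}\mathcal M\cap B(p,s)$ has a component $V$ not containing $p$. On $\partial V$, either $\beta=0$ or $|x-p|=s$. For all large $k$, the value of $\gamma^k/\beta$ at a fixed point of $V$ is below $s^{2k}/\max\beta$. There is then a local minimum in $V$, a contradiction. Connectedness passes to $\mathcal M\cap B(p,s)$ by density. For a boundary point $p$, exhaust the ball by balls centered at interior points tending to $p$.

Put $U=\{d<3t/2\}$. Then $U\cap B(p,s)$ is connected too. Indeed, it is the union of the nonempty convex sets $B(y,3t/2)\cap B(p,s)$, indexed by the connected set $\mathcal M\cap B(p,s+3t/2)$, and nearby indices give overlapping sets.

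Every point of $U$ is consequently joined to $p$ by a path in $\{d<2t\}$ along which $|x-p|$ strictly decreases. To construct it, fix $0<\eta<t/10$. From radius $s$, travel in $U\cap B(p,s+\eta)$ until the radius first reaches $s-\eta$. A radial adjustment by at most $2\eta$ makes this piece strictly descending. Repeat until reaching $B(p,t)$, and finish along a radius.

Choose a smooth compact domain between $\{d\le t\}$ and $U$, on whose boundary $|x-p|$ is Morse. This distance has finitely many local minima on the domain other than $p$. From each, attach a thin tube along a descending path, ending where the path first returns to the domain. The paths can be taken smooth, disjoint and transverse to the boundary. After rounding, we obtain a domain $Z$ with

$$\{d\le t\}\subset Z\subset\{d<2t\},$$

on which $|x-p|$ has no local minimum other than $p$, and is still Morse on the boundary.

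Take a regular radius $s\in(r+t,r+2t)$ and put $Y=\overline B(p,s)\setminus\operatorname{int}Z$. Apply Morse theory for manifolds with boundary [16] to $-|x-p|$ on $Y$. A handle is attached at each critical point of $|x-p|$ on $\partial Z$ where the outward radial direction enters $Z$. If that point has index $i$, the handle has index $2-i$. The case $i=0$ has been excluded.

Thus $Y$ is built from its part on the outer sphere using handles of index at most one. Dually, it is built from $Y\cap\partial Z$ using handles of index at least two. Every path in $Y$ with endpoints in $\partial Z$ can therefore be pushed into $\partial Z$.

Extend the given path at each end toward a nearest point of $\mathcal M$, until it meets $Z$. These extensions and $\partial Z$ all lie in $\{t\le d\le2t\}$, which proves the claim. ∎

**Claim 7.3.** *Let $h$ be an ambient transformation of distortion $L$ from $\mathcal F_N$ onto a trap-free set. Then $\mathcal K$, for the obstacle of $\mathcal F_N$, is normally generated by loops of length $(NL)^{O(1)}$.*

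*Proof.* Scale $\mathcal M$ so that $h$ is $1$-Lipschitz and $h^{-1}$ is $L$-Lipschitz. Its diameter is $O(N)$. Let $O'$ be its closed complement and put $\eta=10^{-5}L^{-3}$.

Consider a path in $O'$ with endpoints on $\partial\mathcal M$. Say it has *cost at most $\ell$* if it is homotopic in $O'$, with fixed endpoints, to the image of a path of length at most $\ell$ in $\partial\mathcal F_N$.

*Step 1: a path in $\overline B(p,3\eta)$, with $p\in\mathcal M$, has cost at most $3$.* Since $h$ is ambient, $\partial\mathcal M$ has a topological collar in $O'$, which we take arbitrarily thin. Push the path off the boundary along this collar. Apply Claim 7.2 with $t$ sufficiently small, and project back along the collar. We obtain a homotopic path in $\partial\mathcal M\cap B(p,5\eta)$.

Its preimage has diameter less than $1/2$. Otherwise that preimage contains at least $1/(6\eta)$ points at mutual distance at least $3\eta$. Within path distance $\eta$ of each point, $\mathcal F_N$ contains a cube of side $\eta/2$. Their images are disjoint, lie in $B(p,6\eta)$, and each has volume at least $(\eta/2L)^3$. Comparing volumes gives $1/\eta<5\cdot10^4L^3$, a contradiction.

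The preimage therefore lies in the open star of a lattice vertex of $\partial\mathcal F_N$. Within this star it is homotopic to a path of length at most $3$.

*Step 2: halving the distance from $\mathcal M$.* Suppose a rectifiable path with endpoints on $\partial\mathcal M$ satisfies $d\le H$. We replace it by a homotopic path satisfying $d\le H/2$, increasing its length by at most an absolute factor.

Consider its excursions above $H/4$ that reach above $H/2$. Divide each into pieces of length between $H/2$ and $H$. At every division point, insert an out-and-back segment toward a nearest point of $\mathcal M$, stopping at $d=H/4$. Each resulting piece has length at most $3H$ and lies in $B(p,4H)$ for some $p\in\mathcal M$.

Apply Claim 7.2 with $t=H/8$. Use a grid of side $H/100$ based at $p$. Let $E$ be the union of the cubes meeting $\{d\ge H/8\}\cap B(p,5H)$. Let $E'$ be the union of those meeting $\{H/8\le d\le H/4\}\cap B(p,5H)$. Then $E$ misses $\mathcal M$, and $d\le H/2$ on $E'$. Our piece is homotopic in $E$ to a path in $E'$.

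Approximate the piece by an edge path with boundedly many edges, moving its endpoints within $E'$. Up to similarity, there are only finitely many triples consisting of $E$, $E'$ and this edge path. The representative in $E'$ can therefore be chosen with length at most an absolute constant times $H$. This proves Step 2.

Starting with a path of length $O(N)$, repeat Step 2 $O(\log(NL))$ times, until $d\le\eta$. The length is now $(NL)^{O(1)}$. Divide the path into pieces of length at most $\eta$, join the division points to nearest points of $\mathcal M$, and apply Step 1. Thus every path of length $O(N)$ has cost $(NL)^{O(1)}$.

*Step 3: generating the kernel.* The image of a loop in $\mathcal K$ bounds a singular disc in $O'$. We may keep this disc in a ball of radius $O(N)$ containing $\mathcal M$. Triangulate it so that each triangle has image of diameter less than $\eta/4$. Join each vertex to a nearest point of $\mathcal M$.

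Each edge, together with its two connecting segments, has cost $(NL)^{O(1)}$. Indeed, if an endpoint has $d\ge\eta/2$, the edge can be straightened in $O'$, giving a path of length $O(N)$. Otherwise Step 1 applies directly. For boundary edges, the replacement takes place within $\partial\mathcal M$.

Each triangle now gives a loop in $\mathcal K$ of length $(NL)^{O(1)}$. The original loop is a product of conjugates of these loops. ∎

*Proof of Theorem 2.* For (a), Claims 7.1 and 7.3 give $(NL)^{O(1)}\ge c_0(1+\sqrt2)^N$. Hence $L\ge e^{cN}$ for all large $N$.

For (b), we may assume that $\mathcal M$ is the bi-Lipschitz image of some $\mathcal G_N$. It is then a handlebody, and $\ker(\pi_1\partial\mathcal M\to\pi_1\mathcal M)$ has finitely many rectifiable normal generators. Their lengths are bounded by a constant $\ell_{\mathcal M}$. For any transformation $h:\mathcal G_N\to\mathcal M$, their preimages normally generate $\mathcal K$. Claim 7.1 gives

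$$\operatorname{Lip}(h^{-1})\,\ell_{\mathcal M}\ge c_0(1+\sqrt2)^N.$$

Also $\operatorname{Lip}(h)\ge\operatorname{diam}(\mathcal M)/O(N)$. Multiplying the two estimates proves (b). ∎

## 8 Conclusions

For each fixed residual genus, every polyhedral grid workspace in 3-D can be mapped with polynomial distortion onto a model made of polynomially many spheres. One polynomial tuning parameter then removes the spurious minima for all targets. When the obstacles are topological balls, the model is a classical sphere world, and no star-shaped decomposition is required.

The lower bounds identify two things such a construction must allow. It must adapt the model to the geometry of the workspace, and it must sometimes use a map that does not extend across the obstacles. Both requirements already appear in genus three.

Two questions remain. Our exponent grows exponentially with the residual genus, and we do not know whether it can be made independent of it. We also do not know whether the transformations can be made smooth in the interior while keeping polynomial distortion, as a direct use in second-order force feedback would require.
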